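# A Weighted Longest Chain Governs the Loss of the Partial Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The reductions from statistical distance to probabilistic inference for Bayes nets rest on a partial coupling, whose disagreement probability $Z$ exceeds the distance by a factor of at most $2n$. We ask what this factor really is on a given directed acyclic graph, and we determine it for every graph up to polylogarithmic factors. It is the weight of a longest chain in the ancestor order, where a step from $u$ to $v$ weighs the square root of the number of nodes between them. For example, the factor is $\widetilde\Theta(\sqrt n)$ on the square grid, as it is for independent variables. For rooted forests we obtain the exact order $\Theta(\sqrt n+\text{depth})$. The results settle, to the same precision, the worst-case variance of the estimator used in these reductions, and they give a correlated sampler for Bayes nets. The main tool is a bounded statistic that remains sensitive to every node, whatever values its ancestors take.

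## 1 Introduction

The natural way to couple two Bayes nets is to generate them together, one node at a time, agreeing whenever possible. This procedure cannot anticipate that differences at one node will be cancelled at others, so it may disagree far more often than the best coupling. We study how this loss depends on the graph.

**Statistical Distance.** The statistical distance $d_{\mathrm{TV}}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ is the least disagreement probability of any coupling of $P$ and $Q$. Feng et al. (2023) approximated it for product distributions by importance sampling from the coordinatewise coupling. Bhattacharyya et al. (2024) extended this method to Bayes nets using exact inference. The paper *Approximate Inference Suffices for Statistical Distance Estimation* (Anonymous, n.d.), which we call AIS, runs it with approximate inference. Recent algorithms also treat products in linear time (Anand et al., 2026), structured circuits (Bhattacharyya et al., 2026), and autoregressive models (Price et al., 2026).

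**Partial Couplings.** Let $P,Q$ be Bayes nets over a directed acyclic graph (DAG) $G$ on $n$ nodes, with conditional tables $P_i,Q_i$ and parent sets $\Pi(i)$. Their partial coupling disagrees with probability

$$Z=1-\sum_x\prod_{i=1}^n\min\big(P_i(x_i|x_{\Pi(i)}),\,Q_i(x_i|x_{\Pi(i)})\big).$$

Both reductions to inference depend on the inequality $d_{\mathrm{TV}}\le Z\le 2n\,d_{\mathrm{TV}}$ of Bhattacharyya et al. (2024). Up to normalization, $Z$ is the *adapted* total variation distance of optimal transport. In that literature, Eckstein & Pammer (2024) compared it with $d_{\mathrm{TV}}$, and Acciaio et al. (2025) obtained a factor linear in $n$. For product distributions, the tensorization inequality of Kontorovich (2025) gives the factor $O(\sqrt n)$. Finer estimates are known for Bernoulli products (Avital et al., 2026; Smirnov, 2026).

**The Question and Our Contribution.** These bounds either ignore the graph or require it to have no edges. Define the *loss* of $G$ by

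$$\gamma(G):=\sup\frac{Z}{d_{\mathrm{TV}}(P,Q)},$$

where the supremum is over Bayes nets $P\ne Q$ on $G$ with a common finite alphabet. Which property of $G$ determines $\gamma(G)$?

Write $u\prec v$ if $u$ is a proper ancestor of $v$. Adjoin an element $\bot$ below all nodes and an element $\top$ above them. Let $(u,v]$ be the set of nodes $z$ of $G$ with $u\prec z\preceq v$, and put

$$\lambda(G):=\max_{\bot=c_0\prec c_1\prec\cdots\prec c_r=\top}\ \sum_{k=1}^r\sqrt{\big|(c_{k-1},c_k]\big|}.$$

A longest-path computation finds this chain.

**Theorem 1.** *There are absolute constants $c,C>0$ such that every DAG $G$ on $n\ge2$ nodes satisfies*

$$\frac{c\,\lambda(G)}{\sqrt{\log n}}\ \le\ \gamma(G)\ \le\ C\,\lambda(G)\log^{3/2}n.$$

*The lower bound holds with an alphabet of size $O(n)$.*

Let $D$ be the number of nodes on a longest directed path. In two cases we find the loss up to a constant. The second shows that the lower bound of Theorem 1 cannot be improved.

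**Theorem 2.**

*(a) If every node has at most $a$ ancestors, counting itself, then $\gamma(G)\le24(a+\sqrt n)$. If every node has at most one parent, then $\gamma(G)=\Theta(D+\sqrt n)$, and two symbols suffice for the lower bound.*

*(b) If $G$ has $s$ layers of $s$ nodes, with all edges from each layer to the next, then $\gamma(G)=\Theta(\lambda(G)/\sqrt{\log n})=\Theta(n^{3/4}/\sqrt{\log n})$.*

AIS averages $O(n^2\varepsilon^{-2}\log\delta^{-1})$ values of an estimator $f$ under a distribution $\pi$, both recalled in Section 2.2. A multiplicative Chernoff bound already lowers $n^2$ to $n$. Theorem 1 gives the dependence on the graph.

**Corollary 3.** *Let $G$ be any DAG.*

*(a) The estimator of AIS needs only $O(\gamma(G)\,\varepsilon^{-2}\log\delta^{-1})$ samples. The supremum of $\mathbf E_\pi[f^2]/\mathbf E_\pi[f]^2$ over pairs of nets on $G$ lies between $\gamma(G)/4$ and $\gamma(G)$.*

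*(b) There is an efficient sampler that, when run separately on any two nets $P,Q$ over $G$ with shared randomness, gives different outputs with probability at most $2\gamma(G)\,d_{\mathrm{TV}}(P,Q)$.*

**Settings Where the Loss Is Far Below $n$.** The following values are verified in Section 5.3.

| DAG | Order of $\lambda(G)$ |
|---|---|
| Polytree | $D+\sqrt n$ |
| Square grid, directed right and down | $\sqrt n$ |
| $T>m$ time slices of $[m]^q$, local dependence, fixed $q\ge1$ | $T\,m^{(q-1)/2}$ |
| $T\ge2$ fully connected layers of $s$ nodes | $T\sqrt s$ |

Size and depth do not determine the loss. The square grid and the DAG of Theorem 2(b) both have depth $\Theta(\sqrt n)$, but their losses are $\widetilde\Theta(n^{1/2})$ and $\widetilde\Theta(n^{3/4})$.

We do not determine the polylogarithmic factor for general $G$. Also, our upper bounds hold for all alphabets, but for a fixed alphabet we prove only the lower bound $\max(\sqrt n,D/2)$.

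### 1.1 PAPER ORGANIZATION

Section 2 collects notation and known facts. Sections 3 and 4 prove the upper and lower bounds of Theorem 1. Section 5 proves the remaining statements.

## 2 PRELIMINARIES

A *fair sign* is a uniform element of $\{-1,1\}$. We use two standard inequalities.

**Lemma 4** (Hoeffding). *A sum of $m$ independent fair signs exceeds $t\sqrt m$ in absolute value with probability at most $2e^{-t^2/2}$.*

**Lemma 5.** *Let $A_1,\dots,A_n$ be events adapted to a filtration, and let $p_i$ be the conditional probability of $A_i$ given the past. With $\mu=\mathbf E\min(1,\sum_ip_i)$, we have $\mu/2\le\mathbf{Pr}[\bigcup_iA_i]\le2\mu$.*

*Proof.* The union has probability at most $\mathbf{Pr}[\sum_ip_i>1]+\sum_i\mathbf{Pr}[A_i,\ p_1+\dots+p_i\le1]$, and each of these two terms is at most $\mu$. Conversely,

$$\min\Big(1,\sum_ip_i\Big)\le\mathbf 1\Big[\bigcup_iA_i\Big]+\sum_ip_i\,\mathbf 1[\text{none of }A_1,\dots,A_{i-1}],$$

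and both terms on the right have expectation $\mathbf{Pr}[\bigcup_iA_i]$. $\square$

### 2.1 BAYES NETS

The nodes of $G$ are $1,\dots,n$ in topological order. A Bayes net over $G$ with alphabet $[\ell]$ has distribution $P(x)=\prod_iP_i(x_i|x_{\Pi(i)})$. We allow real table entries; by continuity, rational entries give the same $\gamma(G)$.

Let $\mathrm{An}(v)=\{u\in[n]:u\preceq v\}$, so that $\mathrm{An}(\top)=[n]$. Throughout, $d=d_{\mathrm{TV}}(P,Q)$, $\lambda=\lambda(G)$, and $L=\ln(2n)$. The chain $\bot\prec\top$ shows that $\lambda\ge\sqrt n$.

### 2.2 PRIOR WORK ON THE PARTIAL COUPLING

Define

$$h(x_{\le k})=\prod_{i\le k}\min\big(P_i(x_i|x_{\Pi(i)}),Q_i(x_i|x_{\Pi(i)})\big),\qquad \tau_i(x)=d_{\mathrm{TV}}\big(P_i(\cdot|x_{\Pi(i)}),Q_i(\cdot|x_{\Pi(i)})\big).$$

The value $h(x_{\le k})$ is at most the probability of the prefix $x_{\le k}$ under either net. The estimator of Bhattacharyya et al. (2024) and AIS uses

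$$g=P-h,\qquad \pi=g/Z,\qquad f=(P-Q)_+/g\in[0,1].$$

It satisfies $\mathbf E_\pi[f]=d/Z$. The bound $Z\le2nd$ follows from the next claim.

**Claim 6.** *$Z=\sum_i\sum_{x_{<i}}h(x_{<i})\tau_i(x)$, and $\mathbf E_P[\tau_i]\le2d$ for every $i$.*

*Proof.* We have $\sum_{x_i}h(x_{\le i})=h(x_{<i})(1-\tau_i(x))$, so the identity follows by telescoping. Let $H$ be the law that draws $x_{<i}$ from $P$ and then $x_i$ from $Q_i$. Then

$$\mathbf E_P[\tau_i]=d_{\mathrm{TV}}(P_{\le i},H)\le d_{\mathrm{TV}}(P_{\le i},Q_{\le i})+d_{\mathrm{TV}}(Q_{<i},P_{<i})\le2d.\qquad\square$$

**Why the Factor $n$ Appears.** This argument charges every node to $d$ separately. To do better, we need one statistic of small range that registers the differences at all nodes. For independent variables, a random walk stopped at distance $O(\sqrt n)$ is the natural choice. In a Bayes net, however, $\tau_i$ may be supported on rare values of the ancestors of $i$, and those same values may have stopped the walk.

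## 3 FROM THE PARTIAL COUPLING TO A BOUNDED STATISTIC

Our statistic is built in three steps.

1. **Sign extraction:** each node produces a sign that is fair under $P$ and has bias $\tau_i$ under $Q$.
2. **Selection:** a node is accepted unless the accepted signs of its earlier *non-ancestors* look atypical.
3. **Summation:** the accepted signs are added.

For a set $J$ of nodes, write $\sigma(J)=\sum_{u\in J}\sigma_u$. Algorithm 1 is used only in the analysis, so its running time is irrelevant.

---

**Algorithm 1** A bounded statistic that distinguishes $P$ from $Q$.

**Require:** Bayes nets $P,Q$ over $G$ and a point $x\in[\ell]^n$.

1. $S\leftarrow\emptyset$.
2. For $j=1,\dots,n$:
   - Draw a sign $\sigma_j$ with mean $\psi_j(x)$, using fresh randomness.
   - Add $j$ to $S$ if, for every $k\ge1$ and every test set $B$ of order $k$ for $j$,
   $$|\sigma(S\cap B)|\le4\sqrt{kL\,|S\cap B|}.\tag{1}$$
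3. Return $\sigma(S)$.

---

### 3.1 EXTRACTING SIGNS

For parent values $y=x_{\Pi(j)}$, let $E=\{b:Q_j(b|y)>P_j(b|y)\}$ and set

$$\psi_j(x)=\mathbf 1[x_j\in E]-P_j(E|y)\in[-1,1].$$

Suppose the input $X$ is random. Take any topological order, and condition on $(X_u,\sigma_u)$ for all $u$ preceding $j$. By the definition of $E$,

$$\mathbf E_P[\sigma_j\mid\text{past}]=0,\qquad\mathbf E_Q[\sigma_j\mid\text{past}]=\tau_j(X).\tag{2}$$

Applying the first identity to every node, in an order that lists the proper ancestors of $j$ first, gives the following.

**Claim 7.** *Under $P$, the signs $(\sigma_u)_{u\not\prec j}$ are independent and fair, even conditionally on $(X_u,\sigma_u)_{u\prec j}$.*

### 3.2 SELECTING NODES

A *window* is a set of consecutive integers in $[n]$. A *test set of order $k$ for $j$* is a set

$$B=\big(W\cap[j-1]\cap\mathrm{An}(v_1)\cap\dots\cap\mathrm{An}(v_k)\big)\setminus\mathrm{An}(j),$$

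where $W$ is a window and $v_1,\dots,v_k\in[n]\cup\{\top\}$. There are at most $(2n)^{k+2}$ such sets.

Test sets for $j$ lie in $[j-1]$. Hence the acceptance of $j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$, and (1) remains valid for the final set $S$ whenever $j\in S$.

### 3.3 CORRECTNESS ANALYSIS

Put $R=6\lambda\big(1+28\lceil\log_2n\rceil\sqrt L\big)$.

**Theorem 8** (Upper bound). *All Bayes nets $P,Q$ over $G$ satisfy $Z\le(2R+2)\,d$.*

*Proof.* Let $w_j=\mathbf 1[j\in S]$. By (2), the output $\sigma(S)=\sum_jw_j\sigma_j$ has mean $0$ under $P$ and mean $\sum_j\mathbf E_Q[w_j\tau_j]$ under $Q$. By Lemma 10 below, it always lies in $[-R,R]$. The same randomized map is applied under both distributions, so

$$\sum_j\mathbf E_Q[w_j\tau_j]\le2Rd.$$

The value $\tau_j$ is determined by the proper ancestors of $j$. Claim 7, Lemma 9 below, and Claim 6 therefore give

$$\sum_j\mathbf E_P[(1-w_j)\tau_j]\le\frac1n\sum_j\mathbf E_P[\tau_j]\le2d.$$

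Let $\bar w_j(x_{<j})$ be the probability that $j$ is accepted on input $x$. Since $h\le\min(P,Q)$ on prefixes,

$$h(x_{<j})\le Q(x_{<j})\,\bar w_j(x_{<j})+P(x_{<j})\big(1-\bar w_j(x_{<j})\big).$$

Multiply by $\tau_j(x)$ and sum over $j$ and $x_{<j}$. By Claim 6, the result is $Z\le2Rd+2d$. $\square$

The first lemma says that the ancestors of a node cannot make its rejection likely.

**Lemma 9.** *Fix the signs of the proper ancestors of $j$ arbitrarily, and let the other signs be independent and fair. Then $\mathbf{Pr}[j\notin S]\le1/n$.*

*Proof.* A test set $B$ of order $k$ for $j$ contains no node whose sign was fixed. Whether $u\in S$ is decided before $\sigma_u$ is seen. Hence the signs of $S\cap B$, read in increasing order, form an initial segment of a sequence of independent fair signs.

By Lemma 4 and a union bound over the length of this segment, (1) fails with probability at most $2n\,e^{-8kL}=(2n)^{1-8k}$. Summing over test sets gives $\sum_{k\ge1}(2n)^{3-7k}\le1/n$. $\square$

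The second lemma is deterministic, and it is where $\lambda$ enters.

**Lemma 10.** *For every $\sigma\in\{-1,1\}^n$, we have $|\sigma(S)|\le R$.*

*Proof.* Let $W$ be a window and $J\subseteq S\cap W$. We use two definitions.

- $J$ is *simple in $W$* if it is empty or equals $S\cap W\cap\mathrm{An}(v)$ for some $v\in[n]\cup\{\top\}$.
- $J$ is *visible in $W$* if $|J\cap\mathrm{An}(j)|\ge|J|/2$ for every $j\in S$ with $j>\max W$.

**Step 1: Visible sets yield a long chain.** Let $W_1<\dots<W_m$ be disjoint windows, and let $J_i$ be visible in $W_i$. We claim that

$$\sum_i\sqrt{|J_i|}\le4\lambda.\tag{3}$$

Discard the empty sets and renumber. Fix a parity and visit the indices $i$ of that parity in decreasing order. We maintain an element $c$, which is $\top$ at the first visit and belongs to $J_{i+1}$ at each later visit.

The set $M=J_i\cap\mathrm{An}(c)$ has at least $|J_i|/2$ nodes. If $i=1$, put $c'=\bot$. Otherwise, every node of $M$ descends from at least half of $J_{i-1}$. By averaging, some $c'\in J_{i-1}$ is a proper ancestor of at least half of $M$. In both cases,

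$$c'\prec c\qquad\text{and}\qquad|(c',c]|\ge|J_i|/4.$$

Replace $c$ by $c'$ and continue. At the end, complete the chain with $\bot$ if necessary. This chain shows that the indices of the chosen parity contribute at most $2\lambda$, which proves (3).

**Step 2: Simple sets can be trimmed cheaply.** Let $J$ be simple in $W$. We claim that there are sets $J''\subseteq J'\subseteq J$, with $J'$ visible and $J''$ simple in $W$, such that

$$|\sigma(J)-\sigma(J'')|\le28\sqrt{L|J|}.\tag{4}$$

We may assume that $J_1:=J=S\cap W\cap\mathrm{An}(v_1)$. While $J_k$ is not visible, choose a witness $v_{k+1}\in S$ with $v_{k+1}>\max W$, and put $J_{k+1}=J_k\cap\mathrm{An}(v_{k+1})$. Each step at least halves the size, so we reach a visible set $J'=J_m$.

If $J'$ is empty, put $J''=\emptyset$. Otherwise make one more step, with $v_{m+1}=\max J_m$, and put $J''=J_{m+1}$. Since $v_{m+1}$ belongs to each of $\mathrm{An}(v_1),\dots,\mathrm{An}(v_m)$, transitivity gives $J''=S\cap W\cap\mathrm{An}(v_{m+1})$. Thus $J''$ is simple.

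In every step, no element of $J_k$ is larger than $v_{k+1}$. Hence $J_k\setminus J_{k+1}=S\cap B$, where $B$ is the test set for $v_{k+1}$ defined by $W,v_1,\dots,v_k$. As $v_{k+1}\in S$, inequality (1) gives

$$|\sigma(J)-\sigma(J'')|\le4\sqrt{L|J|}\sum_{k\ge1}\sqrt{k\,2^{1-k}}.$$

By Cauchy–Schwarz, the series is at most $(1-2^{-1/2})^{-3/2}<7$. This proves (4).

**Step 3: Recursion over windows.** Level $0$ consists of the window $[n]$. Each further level halves every window as evenly as possible and retains singletons. At level $\lceil\log_2n\rceil$, all windows are singletons.

Start with the simple set $J_{[n]}=S$. Given $J_W$, apply Step 2 and put $J_U=J''_W\cap U$ for each child $U$ of $W$. This set is simple in $U$.

Let $\Lambda_t$ and $\Sigma_t$ be the sums of $\sqrt{|J_W|}$ and of $\sigma(J_W)$ over the windows of level $t$. Then $\Lambda_0\le\sqrt n\le\lambda$, and (3) gives

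$$\Lambda_{t+1}\le\sqrt2\sum_{W\text{ at level }t}\sqrt{|J'_W|}\le6\lambda.$$

By (4), $|\Sigma_t-\Sigma_{t+1}|\le28\sqrt L\cdot6\lambda$. At the last level every $J_W$ has at most one element, so $|\Sigma_t|\le\Lambda_t\le6\lambda$ there. Since $\Sigma_0=\sigma(S)$, the lemma follows. $\square$

## 4 FROM LONG CHAINS TO LOSSY COUPLINGS

We obtain lower bounds by perturbing one net. A *score* at node $v$ is a function $\Delta_v(x_v,x_{\Pi(v)})$ that has mean zero under $P$ given the parents of $v$. We set scores to zero on parent values of probability zero.

**Lemma 11.** *For every net $P$ over $G$ and all scores, $\sum_v\mathbf E_P|\Delta_v|\le\gamma(G)\,\mathbf E_P|\sum_v\Delta_v|$.*

*Proof.* For small $\eta>0$, the tables $Q_v=P_v(1+\eta\Delta_v)$ define a net with the same graph and alphabet. Expanding the products gives

$$Z=\frac\eta2\sum_v\mathbf E_P|\Delta_v|+O(\eta^2),\qquad d=\frac\eta2\,\mathbf E_P\Big|\sum_v\Delta_v\Big|+O(\eta^2).$$

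Let $\eta\to0$ in $Z\le\gamma(G)d$. $\square$

Together with Theorem 8, this is an $L_1$ inequality of Khintchine type for martingale differences indexed by a partial order.

Two classical examples give $\gamma(G)\ge\max(\sqrt n,D/2)$ with two symbols.

- Take independent fair signs, each being its own score. The scores have total norm $n$, and their sum has norm at most $\sqrt n$.
- Along a longest path, take the double-or-nothing martingale $M_k=2^kb_k$, where $b_0=1$ and $b_k$ is $b_{k-1}$ times a fair bit. The scores $M_k-M_{k-1}$ have total norm $D$, and their sum has norm at most $2$.

We combine them by letting a sum of many signs decide each round of double-or-nothing.

**Theorem 12** (Lower bound). *We have $\gamma(G)\ge\lambda/(6\sqrt L)$, using an alphabet of size $O(n)$.*

*Proof.* Take a chain attaining $\lambda$, and let $A_k=(c_{k-1},c_k]$. These sets are disjoint, and only $A_r$ can be empty. Every node $v$ in them draws a fair sign $U_v$. All other nodes are constant and have score zero. Put

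$$\xi_k=|A_k|^{-1/2}\sum_{v\in A_k}U_v,\qquad\alpha=(2L)^{-1/2}\le1,$$

with $\xi_r=0$ if $A_r$ is empty. Let $\zeta_k$ be $\alpha\xi_k$ truncated to $[-1,1]$. Set $b_0=1$. For $k<r$, node $c_k$ also draws a bit $b_k$ with conditional mean

$$p_k=b_{k-1}(1+\zeta_k)/2.$$

This process can be realized as a Bayes net over $G$. For $k\ge2$, every node of $A_k$ has a parent in $A_k\cup\{c_{k-1}\}$, from which it copies $b_{k-1}$. For $k<r$, every node of $A_k\setminus\{c_k\}$ has a child in $A_k$. Choosing one such child per node gives a tree directed toward $c_k$, along which we accumulate the sum of the signs. Each node stores a sign, at most two bits, and an integer in $[-n,n]$.

Let $M_k=2^kb_k$. The variable $\xi_k$ is symmetric and independent of $b_{k-1}$, so $\mathbf E M_k=1$. For $v\in A_k$, define the score

$$\Delta_v=\frac{\alpha M_{k-1}U_v}{\sqrt{|A_k|}},$$

and add the term $2^k(b_k-p_k)$ when $v=c_k$. The added term has mean zero given the parents and $U_v$. By Jensen's inequality, $\mathbf E|\Delta_v|\ge\alpha/\sqrt{|A_k|}$, and therefore $\sum_v\mathbf E|\Delta_v|\ge\alpha\lambda$.

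For $k<r$, the scores in $A_k$ sum to $M_k-M_{k-1}+M_{k-1}(\alpha\xi_k-\zeta_k)$. Thus

$$\sum_v\Delta_v=(M_{r-1}-1)+\alpha M_{r-1}\xi_r+\sum_{k<r}M_{k-1}(\alpha\xi_k-\zeta_k).$$

By Lemma 4,

$$\mathbf E|\alpha\xi_k-\zeta_k|\le\int_1^\infty2e^{-t^2/(2\alpha^2)}\,dt\le2\alpha^2e^{-L}\le\frac1n.$$

The three terms in the sum of scores therefore have $L_1$ norms at most $2$, $1$, and $1$. Lemma 11 gives $\gamma(G)\ge\alpha\lambda/4\ge\lambda/(6\sqrt L)$. $\square$

Theorems 8 and 12 prove Theorem 1.

## 5 SHARP CASES AND CONSEQUENCES

### 5.1 FEW ANCESTORS

*Proof of Theorem 2(a).* Let $\mu=\mathbf E_Q\min(1,\sum_i\tau_i)$. Draw $X\sim Q$. Given $X$, let each node $i$ fail independently with probability $1-\min(P_i,Q_i)/Q_i$, evaluated at $X$. Some node fails with probability $Z$, and node $i$ fails with probability $\tau_i$ given the past. Lemma 5 gives $Z\le2\mu$.

Next generate the pair $(X,\sigma)$ of Section 3.1 under $Q$, using independent randomness at each node, as follows.

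1. Draw a fair sign $\rho_i$, and independently mark $i$ with probability $\tau_i$.
2. Set $\sigma_i=1$ if $i$ is marked, and $\sigma_i=\rho_i$ otherwise.
3. Draw $X_i$ from its conditional law given its parents and $\sigma_i$.

By (2), this gives the correct joint law, and $\sigma\ge\rho$ coordinatewise. Let $F$ be the event $\sigma\ne\rho$. Given the past, $\sigma_i\ne\rho_i$ has probability $\tau_i/2$. Lemma 5 therefore gives $\mathbf{Pr}[F]\ge\mu/4\ge Z/8$.

Let $N(\cdot)$ count positive signs, and put $q_k=\mathbf{Pr}[F,\ N(\rho)=k]$. The law of $\rho$ is the law of the extracted signs under $P$, so

$$q_k\le\mathbf{Pr}[N(\sigma)>k]-\mathbf{Pr}[N(\rho)>k]\le d.$$

The event $\sigma_i\ne\rho_i$ depends on the randomness of at most $a$ nodes. Fix all randomness except $\rho$. If $F$ holds and $N(\rho)=k$, then there are at least $k-a$ ways to turn one positive sign negative while preserving $F$. Double counting and then averaging give

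$$(k-a)\,q_k\le(n-k+1)\,q_{k-1}.$$

Hence $q_k\le q_{k-1}/(1+2/\sqrt n)$ for $k\ge n/2+a+\sqrt n$, and these $q_k$ sum to at most $d\sqrt n/2$. Turning negative signs positive bounds the lower tail in the same way. At most $2a+2\sqrt n+1$ values of $k$ remain. Thus $\mathbf{Pr}[F]\le3(a+\sqrt n)d$, and $Z\le24(a+\sqrt n)d$.

If every node has at most one parent, we may take $a=D$. The two examples in Section 4 give the matching lower bound. $\square$

### 5.2 FULLY CONNECTED LAYERS

*Proof of Theorem 2(b).* Here $\lambda=\Theta(s^{3/2})$ by Section 5.3, so Theorem 12 gives the lower bound. For the upper bound, assume that $s$ is large. Let $N$ be binomial with parameters $s$ and $1/2$, and put

$$m=\Big\lfloor\frac s2+\frac14\sqrt{s\ln s}\Big\rfloor,\qquad\beta=\mathbf{Pr}[N>m],\qquad\kappa=\frac{2m-s}{2s}.$$

Stirling's formula gives $\beta\ge1/s$. From $m$ onward, successive binomial probabilities have ratio at most $(s-m)/m$, so

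$$(s-m)\,\mathbf{Pr}[N=m]\ge(2m-s)\beta.\tag{5}$$

Fix a layer and an assignment to all earlier layers, with probabilities $p$ under $P$ and $q$ under $Q$. The conditional laws $P',Q'$ of the layer are products. Define

$$z=\min\Big(1,\sum_{i\text{ in the layer}}\tau_i\Big),\qquad I=\|pP'-qQ'\|_1-|p-q|.$$

We claim that

$$\min(p,q)\,z\le\frac{|p-q|}{\kappa}+\frac{I}{2\kappa\beta}.\tag{6}$$

By symmetry, assume $q\le p$. Let $E$ be the event that more than $m$ extracted signs of the layer are positive, so that $P'(E)=\beta$. Under $Q'$, these signs arise from fair signs by independent marking, as in Section 5.1.

Some node is marked with probability at least $z/2$. Given the marks, there is probability $\frac{s-m}s\mathbf{Pr}[N=m]$ that exactly $m$ fair signs are positive and that of the first marked node is negative. In that case marking causes $E$. By (5), $Q'(E)\ge\beta+\kappa z\beta$. Hence

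$$\frac I2=\sum(qQ'-pP')_+\ge qQ'(E)-pP'(E)\ge\beta\big(\kappa qz-(p-q)\big),$$

which is (6).

Sum (6) over all layers and earlier assignments. In Claim 6, such a pair contributes its value of $h$ times $1-\prod_i(1-\tau_i)$, which is at most $\min(p,q)z$. So the left sides sum to at least $Z$. The terms $|p-q|$ sum to at most $2sd$, and the terms $I$ telescope to $2d$. Therefore $Z\le3sd/\kappa=O(s^{3/2}/\sqrt{\log s})\,d$. $\square$

### 5.3 EVALUATING THE CHAIN WEIGHT

A chain defines at most $D+1$ disjoint sets, so

$$\max(\sqrt n,D)\le\lambda\le\sqrt{n(D+1)}.$$

Its first and last steps contribute at most $2\sqrt n$. Call the other steps *inner*.

- **Polytrees.** The sets of the inner steps are disjoint parts of one directed path, so they contribute at most $D$.
- **Square grid.** An inner step with displacement $(i,j)$ contains $ij+i+j\le(i+j)^2$ nodes. The inner steps thus contribute at most $2\sqrt n$.
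- **Time slices.** Here the parents of a site are the sites within $\ell_\infty$-distance one in the previous slice. An inner step of duration $t$ contains at most $t\min(3t,m)^q\le3t^2m^{q-1}$ nodes, and $\sqrt n\le Tm^{(q-1)/2}$. Conversely, visiting a fixed site every $m$ slices gives $\Omega(T/m)$ steps of $\Omega(m^{q+1})$ nodes each.
- **Fully connected layers.** Choosing one node in every even layer gives $\lambda\ge\lfloor T/2\rfloor\sqrt s$. The general upper bound matches this.

### 5.4 ESTIMATION AND CORRELATED SAMPLING

*Proof of Corollary 3.* (a) We have $0\le f\le1$ and $\mathbf E_\pi[f]\ge1/\gamma(G)$. This gives the upper bound on the moment ratio, and the multiplicative Chernoff bound gives the number of samples. Approximating $Z$, and $\pi$ pointwise, within factors $1+O(\varepsilon)$ changes the mean by only a factor $1+O(\varepsilon)$.

For the lower bound, take any pair $P\ne Q$ and add a new symbol $*$. Let node $1$ of $P$ output $*$ with probability $d$ and otherwise behave as before. Node $1$ of $Q$ never outputs $*$, and all other nodes treat it as the symbol $1$.

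The new pair has $Z'\ge Z$, since $h$ can only decrease, and its distance satisfies $d'\le2d$. On the event $x_1=*$, which has $\pi$-probability $d/Z'$, we have $f=1$. The moment ratio is therefore at least

$$\frac{d/Z'}{(d'/Z')^2}\ge\frac Z{4d}.$$

(b) Apply the shared rejection sampler of Kleinberg & Tardos (2002) and Holenstein (2007) at each node. That is, read a shared sequence of uniform pairs $(b,u)\in[\ell]\times[0,1]$, and output the first $b$ whose current table entry exceeds $u$. This takes $\ell$ trials in expectation.

If the two runs have agreed so far, both output $b$ with probability at least $\min(P_i(b|\cdot),Q_i(b|\cdot))/(1+\tau_i)$. So they agree everywhere with probability at least

$$\sum_xh(x)\Big(1-\sum_i\tau_i(x)\Big)\ge1-2Z,$$

where the inequality uses Claim 6. Finally, $2Z\le2\gamma(G)d$. $\square$

## REFERENCES

B. Acciaio, S. Hou, and G. Pammer. Estimating causal distances with non-causal ones. Preprint, 2025.

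K. Anand, A. Benford, and H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.

Anonymous. Approximate inference suffices for statistical distance estimation. Manuscript, n.d.

A. Avital, A. Kontorovich, and G. Salafatinos. TV over Bernoulli products: the small parameter regime. arXiv:2602.21828, 2026.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Total variation distance meets probabilistic inference. *ICML*, 2024.

A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

S. Eckstein and G. Pammer. Computational methods for adapted optimal transport. *Annals of Applied Probability*, 2024.

W. Feng, H. Guo, M. Jerrum, and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *SOSA*, 2023.

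T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 2002.

A. Kontorovich. On the tensorization of the variational distance. *Electronic Communications in Probability*, 2025.

E. Price, K. Tian, Z. Xun, and Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.

G. Smirnov. TV between Bernoulli products, up to constants. arXiv:2609.19222, 2026.
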